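# Lower Bounds for the Finish-Up Stage on Implicitly Given Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the parallel complexity of moving from an interior point of a polytope to a vertex, when the polytope has exponentially many inequalities and is accessed through a ratio test. In dimension $N$, the textbook method makes $N$ tests in succession. We show that a randomized algorithm that uses the test as a black box cannot save even one of these $N$ rounds, even with $2^N$ queries. We also construct polytopes whose ratio test is in NC and for which finding any vertex is P-complete. This answers a question of Goldberg, Plotkin, Shmoys, and Tardos in the case of implicitly given polytopes. In both results the constraint matrix is fixed, the polytope is exponentially close to a cube, the given point is its center, and the numbers have polynomially many bits.

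## 1 Introduction

In this paper we prove lower bounds for the *finish-up stage* of an interior-point algorithm, which turns an interior solution into a vertex that is at least as good. Goldberg, Plotkin, Shmoys, and Tardos [6] used an interior-point method to find a maximum matching in a bipartite graph with $m$ edges in $O^*(\sqrt m)$ parallel time.¹ The usual finish-up stage is sequential, and they replaced it by a polylogarithmic procedure special to matchings. They then asked about general polytopes: given an interior point, is it P-complete to find a vertex with a smaller objective value? Bipartite matching has since been placed in NC [4] (see also [11]), but that result does not address this question.

The sequential finish-up stage uses one operation, the *ratio test*: from the current point, move in a given direction until some inequality blocks the way. In dimension $N$ it reaches a vertex after $N$ tests (see *e.g.* [8, 13]). It never needs a list of the inequalities, so it also applies to the implicitly given polytopes that are common in combinatorial optimization. We show in two ways that, in this generality, it cannot be parallelized.

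Our first result is unconditional. If the ratio test is a black box, then $N$ rounds of tests are necessary, even for randomized algorithms that make $2^N$ tests. More generally, suppose that one query returns the whole intersection of the polytope with a $k$-dimensional affine subspace. Then the number of rounds needed is exactly $\lceil N/k\rceil$ (Theorem 3.4).

Our second result allows the algorithm to inspect the test. With every Boolean circuit of depth $N$ we associate an $N$-dimensional polytope. Its ratio test, for arbitrary rational points and directions, is in NC. From any one of its vertices, the values of all gates can be recovered in NC. Finding a vertex of these polytopes is therefore P-complete (Theorem 4.5). Because the dimension equals the depth, even an $O^*(N^{1-\delta})$-time algorithm with polynomially many processors would put all of P in parallel time $n^\epsilon$, for every $\epsilon>0$ (Corollary 4.6).

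The closest earlier work that we know is that of Karp, Upfal, and Wigderson [10]. They showed that finding a basis of a matroid on $N$ elements takes $\Omega((N/\log N)^{1/3})$ rounds of polynomially many independence queries. They also showed that, with randomization, $O(\sqrt N)$ expected rounds suffice to find a maximal set in any independence system. Our construction shows that the latter bound has no continuous analogue: finding a maximal point of a down-closed polytope takes $N$ rounds of ratio tests.

Other related lower bounds concern a prescribed objective. For convex minimization with polynomially many queries, about $N^{1/3}$ rounds were shown to be necessary by Nemirovski [14], and about $\sqrt N$ rounds by Bubeck et al. [2]. Chakrabarty et al. [3] proved an $\Omega(N/\log N)$ bound for submodular minimization. Vempala [16] bounds the total number of membership queries needed for linear optimization. Linear programming is P-hard [5], even over a fixed polytope [9]. In our problem *every* vertex is an acceptable answer, so all of them have to be hidden. We take from [3, 10, 14] the plan of a chain of secrets that are revealed one at a time, and from [3] the use of geometrically decreasing scales.

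One could try to hide the vertices by making the polytope very thin in unknown directions. This would say little about the finish-up stage, since an interior-point method supplies an ellipsoid that describes the shape of the region around its iterate. Our polytopes are exponentially close to the cube $[-1,1]^N$ and are symmetric under all sign changes. Their constraint matrix depends only on $N$, so only the right-hand side is unknown.

There are two difficulties. First, cutting off a vertex creates new vertices, which may be easy to find. We bevel the cube $N$ times, so that every vertex lies on the last bevel and a line can discover only one new bevel. Second, a ratio test in NC cannot afford to evaluate the circuit, although the bevels encode its computation. We show that any line that touches a deep bevel carries a record of the computation up to that depth, and that this record can be decoded in parallel.

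The results have two limitations. The polytopes have exponentially many inequalities, so we do not settle the question of [6] for explicitly listed systems. Also, the numbers in the inequalities have at least $N$ bits. Our bounds therefore do not exclude running times that grow with the length $L$ of the numbers, such as the $O^*(\sqrt N L)$ bound proposed in [6].

Section 2 defines the models and recalls the sequential method. Section 3 constructs the polytopes and proves the black-box bound. Section 4 gives the parallel ratio test and derives P-completeness. Section 5 closes with two directions for further work.

¹ The notation $O^*$ suppresses factors polylogarithmic in the length of the input. Throughout, $N\ge2$ is the dimension of the polytope.

## 2 Preliminaries

In this section we describe how a polytope is accessed, and give the upper bounds that our lower bounds match. For background on polytopes given by oracles see [8], and for NC and P-completeness see [7].

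We write $x(i)$ for the $i$th coordinate of $x$, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-ones vector. The vector of absolute values is $|x|$. For $\sigma\in\{-1,1\}^N$, the coordinatewise product is $\sigma x$. The coordinates of $z$ in nonincreasing order are $z_{[1]}\ge\dots\ge z_{[N]}$. A permutation $\pi$ *sorts* $z$ if $z(\pi(j))=z_{[j]}$ for all $j$. A *flat* is an affine subspace. We write $y=y'\pm\delta$ for $|y-y'|\le\delta$.

Let $P$ be a full-dimensional polytope with a fixed system of defining inequalities.

- A *ratio test* receives $p\in P$ and $u\neq0$. It returns the last point $x^*$ of $P$ on the ray $\{p+\lambda u:\lambda\ge0\}$, together with a defining inequality $a\cdot x\le\beta$ such that $a\cdot x^*=\beta$ and $a\cdot u>0$.
- A *$k$-section query* receives a flat $F$ of dimension at most $k$. It returns $F\cap P$ and all defining inequalities that are tight somewhere on $F\cap P$.

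A 1-section query determines the answer to a ratio test. A ratio test from an interior point decides membership and finds a separating inequality.

A *black-box algorithm* works in rounds. The queries of a round may depend on random bits and on the answers from earlier rounds. Computation between rounds is unrestricted.

**Lemma 2.1** Given an interior point $x_0$ and a vector $c\ne0$, a vertex $v$ with $c\cdot v<c\cdot x_0$ can be found with $N$ successive ratio tests, or with $\lceil N/k\rceil$ successive $k$-section queries.

*Proof:* Make the first ratio test in direction $-c$. After that, choose a direction $u\neq0$ with $c\cdot u\le0$ that is orthogonal to all rows returned so far. These rows stay tight. The new row has $a\cdot u>0$, so it is independent of them. After $N$ tests the current point is a vertex.

For section queries, let $G$ be the smallest face containing the current point. It is known from the tight inequalities. Query a flat of dimension $\min(k,\dim G)$ that contains the point and lies in the affine hull of $G$, including the direction $c$ in the first query. Move to a vertex of the section that minimizes $c$. The new smallest face lies in $G$ and shares no direction with the flat, so its dimension is at most $\max(0,\dim G-k)$. ∎

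For rational data, the directions in the first method can be taken to be integral vectors of polynomial length, by Cramer's rule. With the inequalities scaled to be integral, each step multiplies the denominator of the current point by at most $a\cdot u$. Hence the method runs in polynomial time whenever the inequalities have polynomial length and the test runs in polynomial time.

Our parallel model is a CRCW PRAM with words of logarithmic length. Sorting, iterated sums and products, division, and rounding of rationals are in NC [1, 7]. A *layered circuit* has $n$ gates of fan-in at most two, divided into $N$ nonempty layers. Each gate reads constants or gates of earlier layers. Evaluating such a circuit is P-complete [12]. We call a search problem *P-complete* if it can be solved in polynomial time and circuit evaluation reduces to it by one call with NC preprocessing and postprocessing, whichever valid answer the call returns.

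## 3 Hiding the Vertices

In this section we construct the polytopes and prove two facts about them. Every vertex lies on the last bevel, and every point of a deep bevel nearly satisfies many equations that involve the earlier ones. The black-box bound follows from these facts.

For $1\le t\le N$, let $W_t$ be the set of all permutations of the $N$-dimensional vector

$$\left(2^{-1},2^{-2},\dots,2^{-(t-1)},\ 2^{-(t-1)},\ 0,\dots,0\right).$$

This vector has $t$ positive entries, and their sum is 1. For $t=1$ it is $e_1$. Define

$$\psi_t(z)=\max_{w\in W_t}w\cdot z=\sum_{j=1}^{t-1}2^{-j}z_{[j]}+2^{-(t-1)}z_{[t]}.$$

These functions are ordered weighted averages in the sense of Yager [17]. The weights are chosen so that

$$\psi_t(z)-\psi_{t+1}(z)=2^{-t}\left(z_{[t]}-z_{[t+1]}\right).\tag{1}$$

Since the weights sum to 1, we also have

$$\psi_t(z)+\min_i y(i)\ \le\ \psi_t(z+y)\ \le\ \psi_t(z)+\max_i y(i).\tag{2}$$

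The construction depends on a number $0<\eta\le1/8$ and on vectors $\xi_1,\dots,\xi_N\in[0,1/2]^N$, which we call the *secrets*. Put

$$b_0=\mathbf 1,\qquad b_t=b_{t-1}-\eta^t(\mathbf 1+\xi_t).$$

Summing a geometric series gives

$$\eta^{r+1}\le b_r(i)-b_t(i)\le2\eta^{r+1}\qquad\text{for } 0\le r<t\le N.\tag{3}$$

The polytope is

$$P=\left\{x\in\mathbb R^N:\ \psi_t(|x|-b_t)\le0\ \text{ for } t=1,\dots,N\right\}.$$

We call the $t$th condition *level $t$*. Its defining inequalities are

$$(\sigma w)\cdot x\le w\cdot b_t\qquad\text{for } w\in W_t,\ \sigma\in\{-1,1\}^N.$$

Their left-hand sides depend only on $N$. We write $P_s$ for the polytope defined by levels $1,\dots,s$. By (3) and level 1,

$$[-(1-2\eta),\,1-2\eta]^N\ \subseteq\ P\ \subseteq\ [-1,1]^N.$$

The picture is as follows. Level 1 is a box. Each left-hand side of level $t+1$ is the average of two left-hand sides of level $t$, and its right-hand side is slightly smaller than the corresponding average. It therefore shaves a thin strip off the place where these two inequalities meet. Each level involves only one more coordinate per inequality than the level before it.

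Define the *height* $h(x)$ of a point $x\in P$ to be the largest $t$ with $\psi_t(|x|-b_t)=0$. If there is no such $t$, put $h(x)=0$.

**Lemma 3.1** The inequalities that are tight at a point $x\in P$ together involve only $h(x)$ coordinates. Hence every face containing $x$ has dimension at least $N-h(x)$, and every vertex has height $N$.

*Proof:* Suppose that level $r<N$ is tight at $x$, and put $z=|x|-b_r$. By (2), (3), and (1),

$$0\ \ge\ \psi_{r+1}(|x|-b_{r+1})\ \ge\ \psi_{r+1}(z)+\eta^{r+1}\ =\ -2^{-r}\left(z_{[r]}-z_{[r+1]}\right)+\eta^{r+1}.$$

Thus $z_{[r]}-z_{[r+1]}\ge2\eta^{r+1}$. Let $S_r$ be the set of indices of the $r$ largest coordinates of $z$. If an inequality of level $r$ is tight at $x$, then its weight vector $w$ maximizes $w\cdot z$ over $W_r$. Because of the gap, the support of $w$ is exactly $S_r$. Put $S_N=\{1,\dots,N\}$.

Now let $t=h(x)>r$. By (3), passing from $z$ to $|x|-b_t$ changes the difference of any two coordinates by at most $\eta^{r+1}$. So $S_r$ still indexes the $r$ largest coordinates, with a positive gap, and $S_r\subseteq S_t$.

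Every tight inequality is therefore supported in $S_{h(x)}$. The other coordinates of $x$ can be changed slightly, in any way, without leaving $P$. ∎

**Lemma 3.2** Let $1\le r\le t\le N$. Suppose that $x\in\mathbb R^N$ satisfies level $r$ and that $\psi_t(|x|-b_t)\ge0$. Then $z=|x|-b_r$ satisfies

$$|\psi_r(z)|\le2\eta^{r+1}\qquad\text{and}\qquad z_{[r]}-z_{[t]}\le2^N\eta^{r+1}.$$

*Proof:* By (1), (2), and (3), we have $0\ge\psi_r(z)\ge\psi_t(z)\ge-2\eta^{r+1}$. This gives the first bound. Summing (1) gives $\psi_r(z)-\psi_t(z)\ge2^{-(N-1)}(z_{[r]}-z_{[t]})$, which gives the second. ∎

For $t\ge r+k$, the lemma imposes $k+1$ approximate equations on $x$. A $k$-dimensional flat chosen without knowledge of $\xi_r$ has too few degrees of freedom to meet them.

To make this precise, fix a positive integer $M$ and put $\eta=1/(2^{N+3}N^2M)$. Choose all coordinates of all secrets independently and uniformly from $\{0,\frac1{2M},\dots,\frac{M-1}{2M}\}$. Call a flat $F$ *$(r,k)$-lucky* if some $x\in F$ satisfies level $r$ and has $\psi_t(|x|-b_t)\ge0$ for some $t\ge r+k$.

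**Lemma 3.3** Let $r\ge1$, $k\ge0$, and $r+k\le N$. Fix $\xi_1,\dots,\xi_{r-1}$ and a flat $F$ of dimension at most $k$. The probability that $F$ is $(r,k)$-lucky is at most $2^NN!/M$.

*Proof:* For a permutation $\pi$, let $w_\pi\in W_r$ place its positive weights, in nonincreasing order, on $\pi(1),\dots,\pi(r)$. Let $B_\pi$ be the matrix with the $k+1$ rows

$$w_\pi,\quad e_{\pi(r+1)}-e_{\pi(r)},\quad\dots,\quad e_{\pi(r+k)}-e_{\pi(r)}.$$

Suppose that $x$ witnesses that $F$ is lucky. Choose $\sigma$ with $\sigma x=|x|$, and choose $\pi$ that sorts $|x|-b_r$. By Lemma 3.2,

$$\|B_\pi(\sigma x-b_r)\|_\infty\le2^N\eta^{r+1}.\tag{4}$$

There are $2^NN!$ pairs $(\sigma,\pi)$. It suffices to show, for a fixed pair, that (4) has a solution $x\in F$ with probability at most $1/M$.

The image of $F$ under $x\mapsto B_\pi(\sigma x)$ is a flat of dimension at most $k$ in $\mathbb R^{k+1}$. So there is a vector $y=(y_0,\dots,y_k)$ with $\|y\|_1=1$ such that $y\cdot B_\pi(\sigma x)$ is constant on $F$. Put $g=B_\pi^Ty$. Then $g(\pi(r+j))=y_j$ for $1\le j\le k$, and the coordinates of $g$ sum to $y_0$. Since $k+1\le N$,

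$$\|g\|_\infty\ \ge\ \|y\|_\infty/N\ \ge\ 1/N^2.$$

If (4) has a solution in $F$, then $g\cdot b_r$ is within $2^N\eta^{r+1}$ of a fixed number. Hence $g\cdot\xi_r$ is within $2^N\eta$ of a fixed number. Choose $i$ with $|g(i)|\ge1/N^2$, and condition on the other coordinates of $\xi_r$. Then $\xi_r(i)$ must lie in an interval of length at most $2^{N+1}N^2\eta=1/(4M)$. Such an interval contains at most one of its $M$ possible values. ∎

**Theorem 3.4** For all $N\ge2$, $Q\ge1$, and $0<\epsilon<1$ there is a distribution on polytopes $P$ with the following properties.

1. All the polytopes have the same constraint matrix and satisfy $(1-\epsilon)[-1,1]^N\subseteq P\subseteq[-1,1]^N$. The numbers in their inequalities have $O(N^2\log N+N\log(Q/\epsilon))$ bits.
2. Let $Rk<N$. A randomized black-box algorithm that makes at most $Q$ $k$-section queries in $R$ rounds outputs a point on a face of dimension less than $N-Rk$ with probability at most $\epsilon$.

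In particular, finding any vertex with probability greater than $\epsilon$ takes $\lceil N/k\rceil$ rounds of $k$-section queries, and $N$ rounds of ratio tests. Both bounds are attained.

*Proof:* Use the distribution above with $M=\lceil2^NN!\,(Q+1)/\epsilon\rceil$. Then $2\eta\le\epsilon$, and the numbers have $O(N\log M)$ bits. This proves the first part.

For the second part, fix the random bits of the algorithm. Consider a *simulated run*, in which the queries of round $j$ are answered for $P_{jk}$ in place of $P$. We stop this run, with output 0, if it exceeds its budget or has no defined next step. Its queries in round $j$ depend only on $\xi_1,\dots,\xi_{(j-1)k}$. Its output $x$ depends only on $\xi_1,\dots,\xi_{Rk}$.

By Lemma 3.3 and a union bound, the following both hold with probability at least $1-\epsilon$:

- for each $j\le R$, no flat queried in round $j$ is $((j-1)k+1,\,k)$-lucky;
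- the flat $\{x\}$ is not $(Rk+1,\,0)$-lucky.

Suppose that they hold, and let $F$ be queried in round $j$. Every point of $F\cap P_{jk}$ satisfies level $(j-1)k+1$, and so satisfies all levels above $jk$ strictly. The answers for $P$ and for $P_{jk}$ are therefore the same. By induction on $j$, the real run coincides with the simulated one.

By the second condition, either $x\notin P$ or $h(x)\le Rk$. Lemma 3.1 completes the proof of the second part. The matching upper bounds are given by Lemma 2.1. ∎

The next corollary shows that a near-optimal starting point on the central path does not help. It also gives the bound for down-closed polytopes.

**Corollary 3.5** For the distribution of Theorem 3.4, each of the following tasks takes at least $\lceil N/k\rceil$ rounds, if at most $Q$ $k$-section queries are made and the success probability exceeds $\epsilon$.

1. Find an optimal vertex of $\min\{y:(x,y)\in P\times[0,1]\}$, given a point of the logarithmic-barrier central path with any prescribed small objective value.
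2. Find a coordinatewise maximal point of the down-closed polytope $P\cap\mathbb R^N_{\ge0}$.

*Proof:* A query to either polytope can be answered with one query to $P$. By symmetry, the central path in the first task consists of points $(0,y)$, which reveal nothing about $P$. Every vertex of the product projects to a vertex of $P$. In the second task, a point of height less than $N$ has a coordinate that can be increased, by Lemma 3.1. Both tasks thus require a point of height $N$, which the proof of Theorem 3.4 excludes. ∎

## 4 The Ratio Test

So far the secrets have been random. In this section they record the computation of a circuit, and we show how to perform the ratio test in NC without being given that computation.

Let $\mathcal C$ be a layered circuit with $n$ gates and $N$ layers. The *state* $d_r$ is the $n$-bit integer that lists the values of the gates in layers $1,\dots,r$, with zeros for the other gates. In particular, $d_0=0$. The following operations are in NC:

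- checking whether a given integer equals $d_r$, by comparing each gate with its inputs;
- computing $d_0,\dots,d_{r-1}$ from $d_r$;
- computing $d_{r+1}$ from $d_r$.

Define

$$\ell=\lfloor\log_2N\rfloor,\qquad \mu=\frac1{2^{n+1}(\ell+1)N^{\ell+1}},\qquad H=\frac{2^{N+2}(\ell+2)(N+1)^{\ell+1}}{\mu},\qquad \eta=\frac1{8H}.$$

These numbers have $O(n)$ bits. Moreover, $H$ is an integer with $H\ge2^{n+3}$. Let $P(\mathcal C)$ be the polytope of Section 3 with this $\eta$ and with the secrets

$$\xi_r(i)=\mu\,d_r\sum_{j\ge0\,:\,2^j\mid r}i^{\,j+1}.$$

Only values $j\le\ell$ occur in the sum, so $0\le\xi_r(i)\le1/2$. Given $d_s$, the vectors $b_0,\dots,b_s$ can be computed in NC.

For $0\le j\le\ell$ and $0\le s\le N$, define

$$\Theta_j^s=\sum_{1\le r\le s,\ 2^j\mid r}\eta^rd_r,\qquad \Theta_j=\Theta_j^N.$$

In base $1/\eta$, the digits of $\Theta_0$ are all the states, while $\Theta_j$ contains only every $2^j$th state. We have

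$$b_s(i)=1-\sum_{r=1}^s\eta^r-\mu\sum_{j=0}^{\ell}\Theta_j^s\,i^{\,j+1}\tag{5}$$

and

$$0\le\Theta_j-\Theta_j^s\le2^{n+1}\eta^{s+1}\le\tfrac14H\eta^{s+1}.\tag{6}$$

Fix an input $p,u$ of the ratio test, and let $x^*$ be the unknown point at which the ray leaves $P(\mathcal C)$. It is enough to find a state $d_s$ with $s\ge h(x^*)$, since the test can then be performed on $P_s$.

Here is the plan. By Lemma 3.2 and (5), some coordinates of $|x^*|$ are close to the values of a polynomial whose coefficients contain the numbers $\Theta_j$. We know only a line through $x^*$, so interpolation gives linear relations among the $\Theta_j$ rather than their values. A relation between $\Theta_0$ and $\Theta_j$ nevertheless lets us jump across the long run of zero digits in $\Theta_j$. We first show how to enumerate the possible orderings of the coordinates, then how to jump, and finally how to choose the coordinates for interpolation.

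A *pattern* of a point $x$ for a vector $b$ is a pair $(\sigma,\pi)$ such that $\sigma x=|x|$ and $\pi$ sorts $|x|-b$.

**Lemma 4.1** Given a line and a vector $b$, one can compute in NC a list of $O(N^2)$ pairs that contains a pattern for $b$ of every point on the line. Given $d_s$ with $s\ge1$, the ratio test for $P_s$ is in NC.

*Proof:* Consider the $2N$ affine functions $\pm x(i)-b(i)$ on the line. Cut the line wherever two of them that are not identical are equal. There are $O(N^2)$ pieces. A pattern computed at an interior point of a piece is valid on the whole closed piece. This proves the first claim.

At a point with pattern $(\sigma,\pi)$ for $b_r$, level $r$ is equivalent to the single inequality $(\sigma w_\pi)\cdot x\le w_\pi\cdot b_r$, where $w_\pi\in W_r$ is as in Lemma 3.3. So the intersection of $P_s$ with the line is described by $O(N^3)$ of its defining inequalities, which we can list in NC. Return the first of them that blocks the ray. ∎

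Let $I$ be a set of $\ell+2$ indices and let $\sigma$ be a sign vector. Call $(I,\sigma)$ *$r$-good* if $\sigma x^*=|x^*|$ and there is a number $\gamma$ such that

$$|x^*(i)|-b_r(i)=\gamma\pm2^N\eta^{r+1}\qquad\text{for all } i\in I.$$

**Lemma 4.2** There is an NC procedure *Jump*$(I,\sigma,j,s,d_s)$, with access to $\mathcal C$, $p$, and $u$, that has the following property. Let $1\le j\le\ell$, and let $a$ be the least multiple of $2^j$ greater than $s$. If $(I,\sigma)$ is $r$-good for some $r\ge a$, then the procedure returns $d_a$.

*Proof:* For $x\in\mathbb R^N$, let $f_x(X)$ be the polynomial of degree at most $\ell+1$ with $f_x(i)=\sigma(i)x(i)$ for all $i\in I$. For $0\le j'\le\ell$, let $\Lambda_{j'}(x)$ be the coefficient of $X^{j'+1}$ in $-f_x/\mu$. Each $\Lambda_{j'}$ is a linear function that can be computed in NC.

The interpolation nodes are distinct integers between 1 and $N$. So the coefficients of the Lagrange basis polynomials are at most $(N+1)^{\ell+1}$ in absolute value. By goodness, (5), and the choice of $H$, we get $\Lambda_{j'}(x^*)=\Theta_{j'}^r\pm\frac14H\eta^{r+1}$. Together with (6) and $r\ge a$, this gives

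$$\Lambda_{j'}(x^*)=\Theta_{j'}\pm\tfrac12H\eta^{a+1}.\tag{7}$$

Choose rationals $\alpha,\beta$ with $\max(|\alpha|,|\beta|)=1$ and $\alpha\Lambda_0(u)+\beta\Lambda_j(u)=0$. The function $\alpha\Lambda_0+\beta\Lambda_j$ then takes the same value at $p$ and at $x^*$. Compute

$$q=\alpha\Lambda_0(p)+\beta\Lambda_j(p)-\beta\Theta_j^s.$$

By the choice of $a$, we have $\Theta_j^a=\Theta_j^s+\eta^ad_a$. Hence (6) and (7) imply

$$q=\alpha\Theta_0+\beta\eta^ad_a\pm2H\eta^{a+1}.\tag{8}$$

Let $m$ be the largest integer in $\{0,\dots,a\}$ with $|\alpha|\le\eta^m$, and put $v=a-m$. We first compute $d_v$. If $v\le2$, we do so directly from the circuit. Otherwise $m<a$, so $|\alpha|>\eta^{m+1}$. Then (8) and (6) give

$$\left|q/\alpha-\Theta_0^{v-2}\right|\ \le\ \left(2^n+2H\eta+\tfrac14H\right)\eta^{v-1}\ \le\ H\eta^{v-1}\ =\ \tfrac18\eta^{v-2}.$$

The number $\Theta_0^{v-2}/\eta^{v-2}$ is an integer, so we obtain it by rounding $q/(\alpha\eta^{v-2})$. Its residue modulo $1/\eta$ is $d_{v-2}$. Evaluating two more layers gives $d_v$.

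If $m=0$, then $v=a$ and we are done. If $m\ge1$, then $|\alpha|<1$, and so $|\beta|=1$. From $d_v$ we compute $\Theta_0^v$. By (6),

$$|\alpha(\Theta_0-\Theta_0^v)|\le\tfrac14H\eta^{m+v+1}=\tfrac14H\eta^{a+1}.$$

Substituting in (8), we obtain

$$\frac{q-\alpha\Theta_0^v}{\beta\eta^a}=d_a\pm3H\eta=d_a\pm\tfrac38.$$

Rounding gives $d_a$. ∎

Trying every set $I$ would take $N^{\Theta(\log N)}$ processors. We try only sets that are nearly consecutive in the order given by the current state, and recompute this order $O(\log N)$ times. Put $K=2\ell+4$. A *window* of a permutation is a set of at most $2K$ consecutive entries. The complete test appears in Figure 1. Every proposed state is checked, so an unsuccessful call to *Jump* does no harm.

```
procedure Ratio-Test(C, p, u);
    s ← 0;  d ← 0;                            {invariant: d = d_s}
    repeat ℓ + 1 times begin                  {a phase}
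        list the patterns for b_s along the line p + λu;
        T ← all pairs (I, σ) such that, for some listed pattern (σ, π),
             I is an (ℓ + 2)-element subset of a window of π;
        repeat ℓ + 2 times begin              {an iteration}
            if s < N then propose d_(s+1);
            for all (I, σ) ∈ T and 1 ≤ j ≤ ℓ in parallel do begin
                a ← the least multiple of 2^j greater than s;
                if a ≤ N then propose Jump(I, σ, j, s, d) as d_a;
            end;
            check all proposals against C;
            (s, d) ← a correct proposal of largest index, if there is one;
        end;
    end;
    advance (s, d) by min(K, N − s) layers;
    return the result of the ratio test for P_s;
end.
```

Figure 1: The ratio test for $P(\mathcal C)$

**Lemma 4.3** When *Ratio-Test* reaches its last line, $s\ge h(x^*)$.

*Proof:* Put $t=h(x^*)$. If $t\le K$, the final advance suffices. Otherwise put $r=t-K+1$. It is enough to show that $s\ge r$ after the last phase.

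For $0\le v\le r$, put $z_v=|x^*|-b_v$. Let $i_0$ be the index of the $r$th largest coordinate of $z_r$, and define

$$G_v=\left\{i:\ |z_v(i)-z_v(i_0)|\le2^N\eta^{v+1}\right\}.$$

By Lemma 3.2, $|G_r|\ge K$. Passing from $z_{v+1}$ to $z_v$ changes a difference of two coordinates by at most $\frac12\eta^{v+1}$. Since $2^N\eta+\frac12\le2^N$, it follows that

$$G_0\supseteq G_1\supseteq\dots\supseteq G_r.$$

Consider a phase that starts with $s=s_0<r$. Let $r'$ be the largest integer in $[s_0,r]$ with $|G_{r'}|\ge|G_{s_0}|/2$. We claim that the phase ends with $s\ge r'+1$.

Some listed pair $(\sigma,\pi)$ is a pattern of $x^*$ for $b_{s_0}$. The set $G_{s_0}$ is consecutive in $\pi$ and has at least $K$ elements. So it can be partitioned into windows of at least $K$ elements each. One of these windows has at least half of its elements in $G_{r'}$, and hence at least $\ell+2$ of them. Therefore $T$ contains an $r'$-good pair.

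Write $r'$ as a sum of at most $\ell+1$ distinct powers of two, in decreasing order, with partial sums $0=a_0<a_1<\cdots$. Suppose that $a_i\le s<a_{i+1}=a_i+2^j$. Then $a_{i+1}$ is the least multiple of $2^j$ greater than $s$. The next iteration thus reaches at least $a_{i+1}$: by the direct proposal if $j=0$, and by Lemma 4.2 if $j\ge1$. After $\ell+1$ iterations we have $s\ge r'$. Since $r'<N$, the last iteration gives $s\ge r'+1$, as claimed.

Consequently each phase either ends with $s\ge r$ or reduces $|G_s|$ to less than half of its previous value. The sets are nonempty and $|G_0|\le N<2^{\ell+1}$, so the second case cannot occur $\ell+1$ times. ∎

**Lemma 4.4** The procedure *Ratio-Test* performs the ratio test for $P(\mathcal C)$ in NC, for all rational $p\in P(\mathcal C)$ and $u\ne0$.

*Proof:* Since $P(\mathcal C)\subseteq P_s$, the ray stays in $P_s$ up to $x^*$. Some inequality of $P(\mathcal C)$ is tight at $x^*$ and violated beyond it. By Lemma 4.3, its level is at most $s$. So the ray leaves $P_s$ at $x^*$ as well, and the answer for $P_s$ is a correct answer for $P(\mathcal C)$.

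Each phase has $O(N^2)$ patterns, and each pattern has at most $N$ maximal windows. A window has at most $2^{2K}\le256N^4$ subsets. Hence $T$ has polynomial size. There are $O(\log^2N)$ iterations, followed by $O(\log N)$ single-layer steps. Each of these operations, and the final test, is in NC by Lemmas 4.1 and 4.2. ∎

**Theorem 4.5** For a layered circuit $\mathcal C$ with $n$ gates and $N\ge2$ layers, the implicitly given polytope $P(\mathcal C)\subseteq\mathbb R^N$ has the following properties.

1. It lies between $(1-2^{-n})[-1,1]^N$ and $[-1,1]^N$. Its constraint matrix depends only on $N$, and its numbers have $O(nN)$ bits.
2. Given $\mathcal C$, its ratio test is in NC.
3. Given $\mathcal C$ and any vertex of $P(\mathcal C)$, the values of all gates can be computed in NC.

Consequently the following problem is P-complete: given $\mathcal C$, find a vertex of $P(\mathcal C)$ at which the objective $x(1)$ is smaller than at the interior point $0$. Finding an arbitrary vertex is P-complete as well.

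*Proof:* The first part follows from the choice of $\eta$, and the second is Lemma 4.4. For the third, let $v$ be a vertex and run *Ratio-Test* with $p=0$ and $u=v$. Then $x^*=v$, which has height $N$ by Lemma 3.1. By Lemma 4.3, the procedure ends holding $d_N$.

This proves that both problems are hard for P. They can be solved in polynomial time by Lemma 2.1 and the remark that follows it. ∎

**Corollary 4.6** Suppose that, for some $\delta>0$, a vertex of $P(\mathcal C)$ can be found from $\mathcal C$ in $O^*(N^{1-\delta})$ time with polynomially many processors. Then for every $\epsilon>0$, every problem in P can be solved on inputs of length $n$ in $O(n^\epsilon)$ time with polynomially many processors.

*Proof:* We may assume that $\delta$ is rational and less than 1. Suppose that a problem can be solved in $O^*(n^\gamma)$ time with polynomially many processors, where $\gamma>0$ is rational. By the simulation of PRAMs by circuits [15], it has layered circuits of polynomial size and depth $O^*(n^\gamma)$ that can be constructed in NC. By the hypothesis and Theorem 4.5, these circuits can be evaluated in $O^*(n^{\gamma(1-\delta)})$ time with polynomially many processors. Start from a sequential polynomial-time algorithm, and repeat this step a constant number of times until the exponent is below $\epsilon$. ∎

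## 5 Conclusions

A fast ratio test and a well-centered starting point do not suffice for a fast parallel finish-up stage. In the black-box model, the sequential method uses the optimal number of rounds. When the algorithm may inspect the test, the linear dependence on the dimension cannot be improved by a polynomial factor, at a polylogarithmic cost in the input length, unless every problem in P has $n^\epsilon$-time parallel algorithms. A fast procedure must use something more, as the procedure of [6] uses the structure of bipartite graphs. The two limitations of our results suggest where to look.

The first is the number of inequalities. Our polytopes have $m=2^{O(N\log N)}$ of them, so in terms of $m$ Theorem 3.4 gives only $\Omega(\log m/\log\log m)$ rounds. It would be interesting to know whether a polylogarithmic number of rounds in $m$ always suffices for well-rounded polytopes.

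The second is precision. Our construction uses $N$ separate scales. We do not know how many rounds are needed when the vertices are integral and small, as they are for matchings.
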